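# Stable Noise Decompositions: A Complete Criterion and a High-Accuracy Linear Solver for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Training makes the network of a diffusion model accurate in $L^2$. Sampling is usually done by an explicit *linear* solver, which combines network outputs and Gaussian vectors with fixed scalar coefficients. We determine exactly which of these solvers are stable, meaning that, with the solver held fixed, the output tends to its exact-network value whenever the $L^2$ error tends to zero. The answer is a linear-algebra test on the coefficients, independent of the data and the dimension. If the test fails, a smooth network with arbitrarily small error sends the output outside any given compact set, with probability close to one when the noise levels are distinct. The SEEDS solvers pass the test. The Heun sampler of EDM fails it, even with added noise.

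We then show that stability imposes no order barrier. For arbitrary data in $\mathbb R^d$ and any measurable network, we construct a linear solver that uses $(1+\Lambda)\,d\,\mathrm{polylog}(d(1+\Lambda)/\delta)$ evaluations, where $\Lambda$ is the logarithmic range of the noise levels. Apart from initialization, its total variation error at the final positive noise level is at most $\delta+(1+o(1))\sqrt{\mathcal L/2}$ as $\delta\to0$, where $\mathcal L$ is the discretized score-matching error. The leading constant is the one that the Girsanov–Pinsker bound gives for the continuous reverse SDE.

## 1 Introduction

Diffusion Probabilistic Models (DPMs) generate data by solving a differential equation whose drift contains a trained network. ODE solvers [3, 4] reach high order with a small number of function evaluations (NFEs), while SDE solvers [2, 5] often produce better samples. Gonzalez et al. [1] introduced SEEDS to obtain both advantages. They attribute its success to the way noise is decomposed among the stages of a step.

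Their convergence theorems concern a fixed Lipschitz network and a vanishing step size. Training supplies a different hypothesis: the network is close to the ideal one in $L^2$ under the noised data. This suffices for DDPM [8], but it does not control a deterministic sampler in total variation [9]. Two questions remain for general multi-stage solvers. Which noise decompositions are controlled by the training error? How accurate can such a solver be?

We answer both, using three building blocks: (1) linear relations among the stage noises, which a network can exploit to confine a later query to a lattice; (2) an elimination procedure showing that there is no other obstruction; (3) a way of adding noise to every query and removing its effect by extrapolation. The contributions are the following.

**(a)** We give a necessary and sufficient condition for the stability of a fixed explicit linear solver (Theorem 3.1). It covers Runge–Kutta, exponential and multistep methods with arbitrarily correlated stage noises.

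**(b)** We classify the usual solvers (Corollary 3.2). Adding noise at every step is neither sufficient nor necessary for stability. We also find the best constant in the associated Girsanov bound (Proposition 3.3).

**(c)** We construct a stable linear solver whose NFE count is nearly linear in $d$ and polylogarithmic in the accuracy, assuming only $L^2$ accuracy of the network (Theorem 4.1). To our knowledge, earlier guarantees for linear solvers under this hypothesis were polynomial in the accuracy.

## 2 Background on Diffusion Probabilistic Models

**Noised data.** Let $\mu$ be any probability measure on $\mathbb R^d$. Take independent $X\sim\mu$ and $Z\sim\mathcal N(0,I_d)$, and let $p_\sigma$ be the law, or density, of $X+\sigma Z$. Other isotropic schedules reduce to this one by rescaling. The ideal noise predictor is the smooth function

$$F^*(x,\sigma)=\mathbb E[Z\mid X+\sigma Z=x]=-\sigma\nabla\log p_\sigma(x).$$

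The probability flow ODE is $dx/d\sigma=F^*(x,\sigma)$. With $\lambda=-\log\sigma$, the reverse SDE is $dx=-2\sigma F^*\,d\lambda+\sqrt2\,\sigma\,d\omega_\lambda$.

**Training.** A *network* is a Borel map $F:\mathbb R^d\times(0,\infty)\to\mathbb R^d$. Its error at level $\sigma$ is

$$\varepsilon(F,\sigma)=\|F(\cdot,\sigma)-F^*(\cdot,\sigma)\|_{L^2(p_\sigma)}.$$

When the reverse SDE with $F$ in place of $F^*$ is well posed and correctly initialized, Girsanov's theorem and Pinsker's inequality bound its total variation error by

$$\Big(\tfrac12\int\varepsilon(F,e^{-\lambda})^2\,d\lambda\Big)^{1/2};\tag{1}$$

see [7, 8]. We use (1) only as a benchmark.

**Linear solvers.** A linear solver consists of levels $\sigma_1,\dots,\sigma_N>0$, a matrix $L\in\mathbb R^{(N+1)\times r}$, and a matrix $A\in\mathbb R^{(N+1)\times N}$ with $A_{ij}=0$ for $j\ge i$. It draws independent $z_1,\dots,z_r\sim\mathcal N(0,I_d)$ and computes

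$$q_i=\sum_{a=1}^rL_{ia}z_a+\sum_{j<i}A_{ij}F(q_j,\sigma_j),\qquad i=1,\dots,N+1.\tag{2}$$

The points $q_1,\dots,q_N$ are the *queries*, and $q_{N+1}$ is the output. The rows $L_i$ form the noise decomposition.

Any explicit recursion that is linear in earlier states, network outputs and Gaussian vectors, with fixed scalar coefficients, unrolls into (2). This holds for both noise prediction and data prediction.

A solver is *reduced* if no column of $A$ vanishes and no two queries have the same level and the same rows in $A$ and $L$. Deleting unused evaluations and merging identical ones reduces any solver without changing its output.

## 3 Deciding the Stability of Linear Solvers

Let $q_i^*$ denote the run with $F=F^*$. The solver is **stable for $\mu$** if, whenever $\varepsilon(F_n,\sigma_j)\to0$ for every $j$, the output computed with $F_n$ converges in law to $q^*_{N+1}$.

**Relations among the stage noises.** Fix $i\le N$. For $w\in\mathbb R^i$, put $u_j(w)=\sum_{k\le i}w_kA_{kj}$. If $w_i=1$ and $\sum_{j\le i}w_jL_j=0$, the noise cancels in $\sum_jw_jq_j$, and

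$$q_i=\sum_{j<i}\big(u_j(w)F(q_j,\sigma_j)-w_jq_j\big).\tag{3}$$

We call such a vector $w$ a **trap at $i$** if

$$w_j\ne0\ \Longrightarrow\ u_j(w)\ne0\qquad\text{for all }j<i.$$

For a trap, an arbitrarily small change in the $j$-th answer can round the $j$-th term of (3) to a lattice. The query $q_i$ then lies in a null set, where the training error says nothing about the network.

**Theorem 3.1.** *For a reduced linear solver and any $d\ge1$, the following are equivalent.*

1. *There is no trap at any $i\le N$.*
2. *For every network, every query has a Lebesgue density.*
3. *The solver is stable for every $\mu$.*
4. *The solver is stable for some $\mu$.*

*When they hold, the outputs converge in probability if the same Gaussian vectors are used.*

*When they fail, fix any $\mu$, any compact $K\subset\mathbb R^d$ and any $\gamma\in(0,1)$. There is a network $F$, with $F-F^*$ smooth and compactly supported, such that*

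$$\sup_{\sigma>0}\varepsilon(F,\sigma)\le\gamma,\qquad \mathbb P(q_{N+1}\notin K)\ge(1-\gamma)\pi.$$

*Here $\pi=1$ if the levels are distinct, and $\pi=N^{-N}$ otherwise.*

**An elimination test.** Traps can be detected with polynomially many rank computations. For $J\subset\{1,\dots,N\}$, let $L_J$ consist of the rows of $L$ indexed by $J$, and let $\mathbf e_i\in\mathbb R^J$ be the $i$-th coordinate vector.

> **Algorithm 1 (test at query $i$).** Set $J=\{1,\dots,i\}$ and repeat:
>
> 1. If $\mathbf e_i\in\operatorname{range}L_J$, return "no trap".
> 2. Otherwise, if $(A_{kj})_{k\in J}\in\operatorname{range}L_J$ for some $j\in J\setminus\{i\}$, remove $j$ from $J$.
> 3. If neither case applies, return "trap".

The second step discards an evaluation whose effect can be absorbed into the noise. The first asks whether $q_i$ has noise of its own among the remaining queries.

Call $j$ an *ancestor* of $i$ if a chain of nonzero entries of $A$ leads from evaluation $j$ to query $i$.

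**Corollary 3.2.** *Consider a reduced linear solver.*

1. *It is stable if, for every $i\le N$, the row $L_i$ lies outside the span of the rows of its ancestors.*
2. *It is unstable if $A_{ij}\ne0$ and $L_i,L_j$ are linearly dependent for some $j<i\le N$.*
3. *It is stable if $(q_1,q_2)$ is a nondegenerate Gaussian vector and $q_{j+1}=a_jq_{j-1}+b_jq_j+c_jF(q_j,\sigma_j)$ with $a_j\ne0$ for all $j\ge2$.*

The first case contains DDPM and SEEDS-1, 2 and 3, which use a new Gaussian vector at each stage.

The second case contains every solver that uses a single Gaussian vector and feeds one evaluation into another, such as DDIM [3] and DPM-Solver [4]. It also contains the Heun sampler of EDM [5] for every value of its churn parameter, Restart sampling [6], and two or more steps of the stochastic Heun method for the SDE of Section 2.

The third case contains the leapfrog method with two random starting values. It injects no noise after initialization. Its stability comes from the shear structure familiar from additive coupling layers [21].

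**A dimension-free bound.** Theorem 3.1 asserts no rate. A stronger condition gives one that is uniform over all reference drifts. Replace $F(\cdot,\sigma_j)$ in (2) by Borel functions $g_j$ or $\hat g_j$, and call the two runs $q$ and $\hat q$. Let $\Gamma$ be the least constant such that

$$\mathrm{KL}(\mathrm{Law}\,q_{N+1}\,\|\,\mathrm{Law}\,\hat q_{N+1})\le\frac\Gamma2\sum_{j=1}^N\mathbb E|\hat g_j(q_j)-g_j(q_j)|^2$$

for all $d$ and all such functions.

**Proposition 3.3.** *For a reduced solver, $\Gamma=\|L^+A\|_{\rm op}^2$ if $\operatorname{range}A\subset\operatorname{range}L$, and $\Gamma=\infty$ otherwise. Here $L^+$ is the pseudoinverse.*

The upper bound is the usual discrete Girsanov argument. Consider SEEDS with the stage parameters of [1] and step sizes at most $h\le1$. Its matrix $L$ is invertible. An error enters a step with weight $O(h)$ and is absorbed by that step's noises, whose weights have order $\sqrt h$. Thus $L^{-1}A$ consists of blocks of bounded size with entries $O(\sqrt h)$, and $\Gamma=O(h)$ independently of $N$ and $d$.

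All proofs for this section are in Appendix B.

## 4 High-Accuracy Stable Solvers for DPMs

Independent noise at each stage gives stability, but it also perturbs the answers of the exact network. We instead perturb a group of queries along one new random line and extrapolate back to its center. We call the resulting method the Randomly Extrapolated Collocation Solver (RECS).

Fix $0<\sigma_{\min}<\sigma_{\max}$ and an even integer $k$. Set

$$\Lambda=\log\frac{\sigma_{\max}}{\sigma_{\min}},\qquad D=d+k,\qquad n=\lceil\Lambda k^{14}D\rceil,\qquad h=\Lambda/n.$$

**Extrapolation weights.** Let $\theta_0=k^{-2}$, and let $\theta_1,\dots,\theta_k$ be the zeros of the Chebyshev polynomial $T_k$. None of these nodes is zero. Define $c_0,\dots,c_k$ by requiring $\sum_lc_lP(\theta_l)=P(0)$ for all polynomials of degree at most $k$. Put $s_l=\theta_l/(k\sqrt D)$.

**Collocation weights.** Let $\tau_1,\dots,\tau_k$ be the Gauss–Legendre nodes of $[e^{-2h},1]$, with Lagrange polynomials $P_j$. Put $\tau_{k+1}=e^{-2h}$ and $a_{ij}=\int_1^{\tau_i}P_j(\tau)\,d\tau$.

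> **Algorithm 2 (RECS).** Draw $x\sim\mathcal N(0,\sigma_{\max}^2I_d)$. For $t=0,\dots,n-1$, with $\sigma=\sigma_{\max}e^{-th}$:
>
> 1. Set $y_j^0=x$ for $j\le k$.
> 2. For $m=1,\dots,k$, draw a new $\zeta_m\sim\mathcal N(0,I_d)$ and compute
> $$G_j^m=\sum_{l=0}^kc_lF(y_j^{m-1}+\sigma s_l\zeta_m,\ \sigma\tau_j),\qquad y_i^m=x+\sigma\sum_{j=1}^ka_{ij}G_j^m,$$
> for $j\le k$ and $i\le k+1$.
> 3. Draw a new $\xi\sim\mathcal N(0,I_d)$ and set $x\leftarrow y_{k+1}^k+\sigma\sqrt{e^{-2h}-e^{-4h}}\,\xi$.
>
> Return $x$.

RECS is a linear solver, and every query contains a Gaussian vector absent from its ancestors. Define

$$\varepsilon_t=\max_{j\le k}\varepsilon(F,\sigma_{\max}e^{-th}\tau_j),\qquad \mathcal L=h\sum_{t=0}^{n-1}\varepsilon_t^2.$$

The quantity $\mathcal L$ discretizes the integral in (1).

**Theorem 4.1.** *There are absolute constants $k_0$ and $C$ with the following property. For every even $k\ge k_0$, every $d$, every $\mu$ and every network $F$, the output law $\hat p$ of RECS satisfies*

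$$\mathrm{TV}(p_{\sigma_{\min}},\hat p)\le\Big(1+\frac Ck\Big)\sqrt{\frac{\mathcal L}2}+\mathrm{TV}\big(p_{\sigma_{\max}},\mathcal N(0,\sigma_{\max}^2I_d)\big)+C(1+\Lambda)\,d\,e^{-k/6}.$$

*Every run uses $nk^2(k+1)\le C(1+\Lambda)(d+k)k^{17}$ evaluations.*

For $\delta\le1/2$, taking $k$ of order $\log(d(1+\Lambda)/\delta)$ makes the last term at most $\delta$. The initialization term is at most $\mathbb E|X|/(2\sigma_{\max})$ if the data have a first moment. The proof is in Appendix C.

**Comparison with existing sampling methods.** The idea of rounding with a small score error comes from Li, Wei, Chen and Chi [9], who used it to give a deterministic sampler a discrete law. Theorem 3.1 identifies all linear solvers exposed to this mechanism and proves that every other linear solver is stable. It also strengthens the failure from total variation to loss of tightness.

Under $L^2$ accuracy alone, the accelerated solvers of [10, 11, 12] have fixed low order, and their cost is polynomial in $1/\delta$. The higher-order analyses [13, 14] place further conditions on the network, such as derivative bounds or Jacobian accuracy. Gatmiry, Chen and Salim [15] obtain high accuracy by collocation, assuming sub-exponential score errors.

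Chen, Chewi, Daskalakis and Rakhlin [16] obtained polylogarithmic cost under $L^2$ errors, with a constant-factor loss in the score term. Their method uses rejection sampling, as do the later methods [17, 18]. We do not claim a smaller NFE count than these samplers. Theorem 4.1 shows that high accuracy needs neither rejection nor adaptive coefficients, and that it is compatible with the leading constant of (1).

RECS borrows collocation from classical numerical analysis, as does [15], and the alternation of flow and noise from [5, 6, 19]. Extrapolation along a random line is modeled on the self-correction of polynomials [20].

## 5 Conclusions

A reduced linear solver is stable under training error exactly when its noise decomposition has no trap. This gives a precise sense in which the stagewise noise of SEEDS is preferable to adding noise only between steps. Stable linear solvers can also be exponentially accurate for arbitrary data.

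**Limitations.** Theorem 3.1 is a worst-case statement about a fixed solver. It does not predict FID scores, and it does not cover thresholding or adaptive steps. Theorem 4.1 stops at a positive noise level. Its constants and logarithmic exponent are large and unoptimized, and we report no experiments.

## Appendix A. Discussion

**Does instability contradict the known convergence theorems for ODE solvers?** No. Those theorems control derivatives of the network or of its error. The networks in Theorem 3.1 are smooth, but we impose no uniform bound on their derivatives, and neither does the training loss.

**Why does the noise in RECS help if extrapolation removes it?** The exact predictor is analytic along the random line, so extrapolation removes the effect of the noise on $F^*$. The error $F-F^*$ is bounded separately at each query, where the noise is still present. Each query therefore has a law close to the training distribution, even when earlier errors have moved it slightly.

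## Appendix B. Stability Proofs

We allow a different function $g_j$ at each stage unless stated otherwise, and write $F_j^*=F^*(\cdot,\sigma_j)$.

### B.1 The elimination test

For $J\subset\{1,\dots,N\}$ with largest element $i$, the *subsystem $J$* keeps only the queries and evaluations indexed by $J$. Let

$$\mathcal W_J=\Big\{w\in\mathbb R^J:\sum_{j\in J}w_jL_j=0\Big\}=(\operatorname{range}L_J)^\perp.$$

Consider the following two conditions.

- **(I)** $\mathbf e_i\in\operatorname{range}L_J$. Equivalently, $w_i$ vanishes on $\mathcal W_J$.
- **(II)** For some $j\in J\setminus\{i\}$, the column $(A_{kj})_{k\in J}$ lies in $\operatorname{range}L_J$. Equivalently, $u_j$ vanishes on $\mathcal W_J$.

Condition (I) excludes a trap at $i$. Under (II), every trap has $w_j=0$. Conversely, a trap of $J\setminus\{j\}$ extends by zero to a trap of $J$. Hence the two subsystems have the same traps at $i$.

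If both conditions fail, then $w_i$ and all the $u_j$ with $j\in J\setminus\{i\}$ are nonzero linear forms on $\mathcal W_J$. Some $w$ avoids their finitely many kernels, and $w/w_i$ is a trap. This proves that Algorithm 1 is correct.

**Lemma B.1.** *Suppose there is no trap at $i$. For each $M$ there are $C,\theta>0$, depending only on $A,L,d,M$, such that*

$$\mathbb P(q_i\in S)\le C\,\mathrm{Leb}(S)^\theta$$

*for all Borel sets $S$ and all Borel stage functions bounded by $M$.*

*Proof.* We use induction on the size of a subsystem $J$ with largest element $i$ and no trap at $i$. One of (I) and (II) holds. For $v\in\mathbb R^r\setminus\{0\}$, decompose the noise as

$$z=z^\perp+\frac v{|v|}\otimes G,$$

where $G\sim\mathcal N(0,I_d)$ is independent of $z^\perp$.

Under (I), choose $v$ with $L_Jv=\mathbf e_i$. The earlier queries depend only on $z^\perp$, and $q_i$ is a function of $z^\perp$ plus $G/|v|$. Its density is therefore bounded by $(|v|^2/2\pi)^{d/2}$.

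Under (II), choose $v$ with $L_Jv=(A_{kj})_{k\in J}$. Let $q^\circ$ be the run with $g_j$ replaced by zero. If $v=0$, the two runs agree. Otherwise, $L_kv=0$ for all $k\le j$ in $J$, so $q_j$ depends only on $z^\perp$. Induction along (2) gives

$$q(z)=q^\circ\big(z+v\otimes g_j(q_j(z))\big).$$

Conditionally on $z^\perp$, this shifts $G$ by a fixed vector of length at most $|v|M$. The corresponding likelihood ratio has second moment at most $e^{|v|^2M^2}$. By Cauchy–Schwarz,

$$\mathbb P(q_i\in S)\le e^{|v|^2M^2/2}\,\mathbb P(q_i^\circ\in S)^{1/2}.$$

The point $q_i^\circ$ is the last query of the subsystem $J\setminus\{j\}$, to which the induction hypothesis applies. ∎

### B.2 Proof of Theorem 3.1: solvers without traps

Assume statement 1. Apply Lemma B.1 to the network truncated at norm $M$. The truncated and original runs agree with probability tending to one as $M\to\infty$. Hence no query charges a null set, which is statement 2.

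Now let $\varepsilon(F_n,\sigma_j)\to0$ for every $j$, and let $q^n$ be the run with $F_n$. We show by induction that

$$q_j^n\to q_j^*,\qquad F_n(q_j^n,\sigma_j)\to F_j^*(q_j^*)\qquad\text{in probability}.$$

If this holds for $j<i$, then (2) gives $q_i^n\to q_i^*$. For $i=N+1$, the proof is finished.

For $i\le N$, fix $\gamma>0$. Choose $M$ so that, for large $n$, the query $q_i^n$ and all earlier answers have norm at most $M$ with probability at least $1-\gamma$. The sets

$$S_n=\{x:|x|\le M,\ |F_n(x,\sigma_i)-F_i^*(x)|>\gamma\}$$

have Lebesgue measure tending to zero, because $p_{\sigma_i}$ is bounded below on the ball. Lemma B.1 for the truncated network gives

$$\limsup_n\mathbb P\big(|F_n(q_i^n,\sigma_i)-F_i^*(q_i^n)|>\gamma\big)\le\gamma.$$

Since $\gamma$ is arbitrary and $F_i^*$ is continuous, the induction closes. This proves statement 3, and hence statement 4.

### B.3 Proof of Theorem 3.1: solvers with a trap

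Let $w$ be a trap at $i$, write $u_j=u_j(w)$, and fix a small $\beta>0$.

**Step 1: confining the query.** Let $R$ denote rounding to the lattice $\rho\mathbb Z^d$. For vectors $b_j$ with $|b_j|\le\beta$, set

$$g_j(x)=b_j+\frac{w_jx+R(u_jF_j^*(x)-w_jx)}{u_j}\qquad\text{if }j<i\text{ and }u_j\ne0.$$

At all other stages, set $g_j=b_j+F_j^*$. For small $\rho$, we have $\sup|g_j-F_j^*|\le2\beta$ for all $j$. Since $u_j=0$ implies $w_j=0$, identity (3) gives

$$q_i\in S_0:=\rho\mathbb Z^d+\sum_{j<i}u_jb_j.$$

**Step 2: reaching the output.** Put $j_0=i$, and let $j_{l+1}$ be the smallest index with $\alpha_l:=A_{j_{l+1}j_l}\ne0$. No column of $A$ vanishes, so $j_m=N+1$ for some $m\le N$.

Set $K_m=K$ and proceed backwards. Given $K_{l+1}$, choose a set $V_l$ of $\lceil1/\beta\rceil$ vectors for which the translates $K_{l+1}-\alpha_lv$, $v\in V_l$, are disjoint. If $l\ge1$, choose a compact set $K_l$ whose complement $S_l$ satisfies

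$$p_{\sigma_{j_l}}(S_l)\max_{v\in V_l}|v|^2\le\beta^2.$$

For $0\le l<m$, add $v_l\mathbf 1_{S_l}$ to $g_{j_l}$, where $v_l\in V_l$. This leaves $q_i$ unchanged. Since $S_0$ is a null set, every stage error is bounded and has $L^2$ norm at most $3\beta$.

Choose the $v_l$ in increasing order of $l$. By minimality of $j_{l+1}$, no earlier query depends on $v_l$. On the event $q_{j_l}\in S_l$, we therefore have $q_{j_{l+1}}=Y+\alpha_lv_l$, where the random vector $Y$ does not depend on $v_l$. By disjointness, some $v_l\in V_l$ satisfies $\mathbb P(Y+\alpha_lv_l\in K_{l+1})\le\beta$. For this choice,

$$\mathbb P(q_{j_{l+1}}\in K_{l+1})\le\mathbb P(q_{j_l}\notin S_l)+\beta.$$

It follows that $\mathbb P(q_{N+1}\in K)\le N\beta$.

**Step 3: using a single network.** If the levels are distinct, set $F(\cdot,\sigma_j)=g_j$.

Otherwise, we first arrange that two queries $q_j,q_k$ at the same level differ almost surely. If their rows in $A$ agree, then $L_j\ne L_k$, and their difference is a nondegenerate Gaussian vector. If not, let $l$ be the last index with $A_{jl}\ne A_{kl}$. Then $q_k-q_j$ equals $(A_{kl}-A_{jl})b_l$ plus a term that does not depend on $b_l$.

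By Fubini's theorem, almost every choice of $(b_1,\dots,b_N)$ separates all these pairs almost surely, for all the finitely many choices of $(v_l)$. The sets $V_l$ and $K_l$ do not depend on the $b_j$. We can therefore fix such vectors $b_j$ before selecting the $v_l$.

Partition $\mathbb R^d$ into cubes so small that, with probability at least $1-\beta$, queries at equal levels lie in different cubes. For each used level and each cube, independently choose a uniform label among the stages with that level. Let $F=g_j$ on cubes labeled $j$.

On the separation event, every query receives its own label with probability at least $N^{-N}$. In that case the run with $F$ coincides with the run with $(g_j)$. Hence some labeling gives

$$\mathbb P(q_i\in S_0,\ q_{N+1}\notin K)\ge\pi\big(1-(N+1)\beta\big),$$

with error at most $3N\beta$ at each used level. The same inequality holds for distinct levels. In particular, statement 2 fails.

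**Step 4: smoothing.** At each used level $\sigma$, apply Lusin's theorem to the bounded function $F-F^*$ and the finite measure

$$p_\sigma+\sum_{j:\sigma_j=\sigma}\mathrm{Law}(q_j).$$

This makes the perturbation continuous and compactly supported, with the same uniform bound. It changes the run with arbitrarily small probability and the error by an arbitrarily small amount.

Now mollify. The perturbations converge uniformly, so the runs converge pointwise. Since $K^c$ is open, the probability of leaving $K$ decreases by an arbitrarily small amount.

Finally, extend the perturbations in $\sigma$ using narrow smooth cutoffs with disjoint supports. The map $\sigma\mapsto p_\sigma$ is continuous in total variation, so the error stays small at all levels. For small $\beta$, this gives the network in the theorem.

Let $K$ run through growing balls and let $\gamma\to0$. The resulting output laws are not tight. Thus the solver is unstable for every $\mu$, and statements 3 and 4 fail. ∎

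### B.4 Proof of Corollary 3.2

1. Let $w$ be a trap at $i$ with $w_j\ne0$ for some $j<i$. Then $u_j\ne0$, so some $k>j$ has $w_kA_{kj}\ne0$. Iterating shows that $j$ is an ancestor of $i$. A trap therefore expresses $L_i$ through the rows of its ancestors.
2. If $L_j=0$, then $\mathbf e_j$ is a trap at $j$. Otherwise $L_i=\alpha L_j$, and $\mathbf e_i-\alpha\mathbf e_j$ is a trap because $u_j=A_{ij}\ne0$.
3. By Fubini's theorem, the map $(q_{j-1},q_j)\mapsto(q_j,q_{j+1})$ preserves absolute continuity for every network. Hence statement 2 of Theorem 3.1 holds. ∎

### B.5 Proof of Proposition 3.3

Suppose $A=LH$ with $H=L^+A$, and put $e_j=(\hat g_j-g_j)(q_j)$. The $j$-th column $H_j$ is orthogonal to $L_1,\dots,L_j$. The query $q_j$ depends only on the projection of the noise onto the span of these rows.

In an orthonormal basis adapted to these increasing spans, the map

$$z\mapsto z'=z-\sum_jH_j\otimes e_j$$

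therefore shifts each Gaussian vector by a function of the earlier ones. By the chain rule, the law of $z'$ has relative entropy $\frac12\mathbb E|z'-z|^2$ with respect to that of $z$. Induction in (2) gives $\hat q(z')=q(z)$. Data processing then yields $\Gamma\le\|H\|_{\rm op}^2$.

Conversely, take $d=1$ and $w\in\mathbb R^{N+1}$ with $w_{N+1}=1$ and all entries of $u=A^\top w$ nonzero. Set $g_j(x)=w_jx/u_j$ and $\hat g_j=g_j+b_j$ for some $b\in\mathbb R^N$. Multiplying (2) by $w_i$ and summing gives

$$q_{N+1}=\langle L^\top w,z\rangle,\qquad \hat q_{N+1}=q_{N+1}+\langle w,Ab\rangle.$$

If $\Gamma$ is finite, the formula for Gaussian relative entropy implies

$$\langle w,Ab\rangle^2\le\Gamma\,|b|^2\,|L^\top w|^2.$$

Multiples of these vectors $w$ are dense, because no column of $A$ vanishes. The inequality thus holds for every $w$. It forces $Ab\in\operatorname{range}L$ and $|L^+Ab|^2\le\Gamma|b|^2$. ∎

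## Appendix C. Convergence Proofs

Throughout, $k$ is sufficiently large, and $C$ denotes absolute constants.

### C.1 Preliminaries

**The exact flow.** Jensen's inequality gives

$$|F^*(x,\sigma)|^2\le2\log\mathbb E[e^{|Z|^2/2}\mid X+\sigma Z=x]=-2\log\int e^{-|x-a|^2/2\sigma^2}\mu(da).$$

Restricting the integral to a ball of positive mass shows that $F^*$ has linear growth, locally uniformly in $\sigma$. Its smooth flow therefore exists between any two positive levels. It transports the laws $p_\sigma$, because $\partial_\sigma p_\sigma=-\operatorname{div}(p_\sigma F^*)$.

**The extrapolation weights.** For $l\ge1$,

$$|c_l|=\frac{\theta_0}{|\theta_l-\theta_0|}\cdot\frac{|T_k(0)|}{|\theta_l|\,|T_k'(\theta_l)|}\le\frac{2\theta_0}{k\theta_l^2}.$$

The values $|\theta_l|$ are $\sin((2m-1)\pi/2k)\ge(2m-1)/k$ for $m\le k/2$, each taken twice. Hence $\sum_{l\ge1}|c_l|\le5/k$. Since the weights sum to one,

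$$\sum_{l=0}^k|c_l|\le1+\frac{10}k,\qquad \frac1{k^3\sqrt D}\le|s_l|\le\frac1{k\sqrt D}.\tag{4}$$

**The collocation weights.** Put $\ell=1-e^{-2h}\le2h$. Gaussian quadrature on $[1-\ell,1]$ gives $\int P_j=\int P_j^2=\ell\omega_j$, where $\omega_j>0$ and $\sum_j\omega_j=1$. By Cauchy–Schwarz,

$$\sum_j|a_{ij}|\le\ell\sqrt k,\qquad a_{k+1,j}=-\ell\omega_j.\tag{5}$$

### C.2 Analyticity along a random line

Rescaling the data and the network's arguments reduces one cycle to the case $\sigma=1$. Let $x=X+Z$, let $\zeta$ be an independent standard Gaussian vector, and put $M=\sqrt{kD}$.

**Lemma C.1.** *With probability at least $1-C(4/5)^k$ over $(x,\zeta)$, the function $(w,s,\tau)\mapsto F^*(x+w+s\zeta,\tau)$ extends holomorphically, with norm at most $M$, to the complex domain*

$$|w|<\frac1{k\sqrt D},\qquad |s|<\frac2{k\sqrt D},\qquad |\tau-1|<\frac1{kD}.$$

*Proof.* Write $\mathbb E'$ for expectation given $(x,\zeta)$. Bayes' formula gives

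$$F^*(x+y,\tau)=\frac1\tau\Big(y+\frac{\mathbb E'[Ze^\psi]}{\mathbb E'[e^\psi]}\Big),\qquad \psi=\frac{(1-\tau^{-2})|Z|^2}2-\frac{Z\cdot y}{\tau^2}.\tag{6}$$

For $y=w+s\zeta$ and parameters in the stated domain,

$$|\psi|\le\phi:=\frac1k\Big(\frac{2|Z|^2}D+\frac{2|Z|}{\sqrt D}+\frac{4|Z\cdot\zeta|}{\sqrt D}\Big).$$

Recall that $\mathbb Ee^{a|Z|^2}\le e^{2ad}$ for $0\le a\le1/4$. Integrating first in $\zeta$, we obtain

$$\mathbb Ee^{2k\phi}\le2e^2\,\mathbb Ee^{38|Z|^2/D}\le C.$$

By Jensen's and Markov's inequalities, $\mathbb E'e^{2\phi}\le5/4$ except with probability $C(4/5)^k$. Also $|\zeta|\le M$ except with probability $e^{2-k}$.

Suppose both bounds hold. Then $|\mathbb E'e^\psi-1|\le\sqrt{5/4}-1<1/8$. Since $2\phi\le e^{2\phi}-1$, we have $\mathbb E'|Z|^2\le M^2/16$. Finally, $|y|\le1$. Thus (6) is holomorphic by dominated convergence, and Cauchy–Schwarz bounds its norm by $|\tau|^{-1}(1+M/3)\le M$. ∎

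We record three consequences on this event.

First, Cauchy's estimate shows that $F^*(\cdot,\tau)$ is $2k^{3/2}D$-Lipschitz within distance $1/(2k\sqrt D)$ of $x$.

Second, Taylor expansion in $s$ and (4) show that, for $y$ in this ball and $\tau\in[1-\ell,1]$,

$$\Big|\sum_lc_lF^*(y+s_l\zeta,\tau)-F^*(y,\tau)\Big|\le2M2^{-k}.\tag{7}$$

Third, the Cauchy–Picard theorem extends the exact flow $x(\tau)$, with $x(1)=x$, holomorphically to $|\tau-1|<1/(k^2D)$. There it satisfies $|x(\tau)-x|\le M|\tau-1|$. On $[1-\ell,1]$, the function $f(\tau)=F^*(x(\tau),\tau)$ is therefore within $2M2^{-k}$ of its Taylor polynomial of degree $k-1$. The weights $a_{ij}$ integrate this polynomial exactly, so

$$\Big|x(\tau_i)-x-\sum_ja_{ij}f(\tau_j)\Big|\le2M2^{-k}\Big(\ell+\sum_j|a_{ij}|\Big).\tag{8}$$

### C.3 One cycle with an inexact network

**Lemma C.2.** *Start a cycle at $\sigma=1$ from $x=X+Z$, and suppose $\varepsilon(F,\tau_j)\le\varepsilon$ for $j\le k$. There is an event $\mathcal A$, determined by $(x,Z,\zeta_1,\dots,\zeta_k)$, such that*

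$$\mathbb P(\mathcal A^c)\le Ce^{-k/5}+\frac{32h\varepsilon^2}k,$$

$$\big\|(y^k_{k+1}-x(1-\ell))\mathbf 1_{\mathcal A}\big\|_{L^2}\le\ell\Big[\Big(1+\frac Ck\Big)\varepsilon+CM2^{-k}\Big].$$

*Proof.* Let $\mathcal G$ be the event on which the conclusion of Lemma C.1 holds for every $(x,\zeta_m)$ and, for all $j,m\le k$,

$$|Z|\le M,\qquad |\zeta_m|\le M,\qquad |\langle y_j^{m-1}-x,\zeta_m\rangle|\le k\,|y_j^{m-1}-x|.$$

Each $\zeta_m$ is independent of the preceding iterates, so a union bound gives $\mathbb P(\mathcal G^c)\le Ce^{-k/5}$.

Put $\rho=1/(k^5\sqrt D)$. Let $\mathcal B_m$ be the event that $|y_j^{m'}-x|\le\rho$ for all $j\le k$ and $m'<m$. The event $\mathcal B_1$ always holds. We take $\mathcal A=\mathcal G\cap\mathcal B_k$.

**Step 1: the error at a query.** Fix $j,m$ and $s=s_l$. Put $\Delta=y_j^{m-1}-x$ and $U=\Delta+s\zeta_m$, so that the query is $X+Z+U$.

Condition on $X$, $Z$ and the earlier directions. The density of $U$ relative to $\mathcal N(0,s^2I_d)$, evaluated at $U$, is

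$$\exp\Big(\frac{\langle\Delta,\zeta_m\rangle}s+\frac{|\Delta|^2}{2s^2}\Big).$$

On $\mathcal G\cap\mathcal B_m$, this is at most $e^{2/k}$, because $|\Delta|/|s|\le k^{-2}$. On the same event, $|Z+U|\le2M$. Hence, for every Borel function $g\ge0$,

$$\mathbb E[g(X+Z+U);\mathcal G\cap\mathcal B_m]\le e^{2/k}\,\mathbb E[g(X+Z+s\zeta_m);|Z+s\zeta_m|\le2M].$$

The vector $Z+s\zeta_m$ is independent of $X$ and has covariance $(1+s^2)I_d$. Moreover,

$$0\le\tau_j^{-2}-(1+s^2)^{-1}\le\frac2{k^2D}.$$

On the ball of radius $2M$, its density is therefore at most $e^{4/k}$ times that of $\mathcal N(0,\tau_j^2I_d)$. It follows that

$$\mathbb E[g(X+Z+U);\mathcal G\cap\mathcal B_m]\le e^{6/k}\int g\,dp_{\tau_j}.$$

Apply this with $g=|F-F^*|^2(\cdot,\tau_j)$, and define

$$e_j^m=\sum_lc_l(F-F^*)(y_j^{m-1}+s_l\zeta_m,\tau_j).$$

Minkowski's inequality and (4) give

$$\|e_j^m\mathbf 1_{\mathcal G\cap\mathcal B_m}\|_{L^2}\le(1+C/k)\varepsilon\le\sqrt2\,\varepsilon.\tag{9}$$

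**Step 2: the iterates stay near $x$.** On $\mathcal G\cap\mathcal B_m$, we have $|G_j^m|\le2M+|e_j^m|$. By (5),

$$|y_i^m-x|\le\ell\sqrt k\,\big(2M+\max_j|e_j^m|\big).$$

Since $h\le1/(k^{14}D)$, we have $2\ell\sqrt kM\le\rho/2$. Chebyshev's inequality and (9) now yield

$$\mathbb P\big((\mathcal G\cap\mathcal B_m)\setminus\mathcal B_{m+1}\big)\le2k\varepsilon^2\,\frac{4\ell^2k}{\rho^2}\le32k^{12}Dh^2\varepsilon^2\le\frac{32h\varepsilon^2}{k^2}.$$

Summing over $m<k$ proves the first assertion.

**Step 3: contraction.** Work on $\mathcal A$, and set

$$\delta_m=\max_{j\le k}|y_j^m-x(\tau_j)|,\qquad \kappa=2\ell k^2D\le4k^{-12}.$$

We have $\delta_0\le\ell M$. The Lipschitz bound, together with (5), (7) and (8), gives

$$\delta_m\le\kappa\delta_{m-1}+\ell\sqrt k\,\big(\max_j|e_j^m|+6M2^{-k}\big).$$

Since $\kappa\le1/2$,

$$\delta_{k-1}\le\ell\sqrt k\,\Big(\sum_{m<k}\sum_j|e_j^m|+CM2^{-k}\Big).$$

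At the endpoint the weights are $-\ell\omega_j$. The same estimates therefore give

$$|y_{k+1}^k-x(1-\ell)|\le\ell\Big(\sum_j\omega_j|e_j^k|+\kappa\sum_{m<k}\sum_j|e_j^m|+CM2^{-k}\Big).$$

Take $L^2$ norms on $\mathcal A$, and use (9), $\sum_j\omega_j=1$ and $\kappa k^2\le1/k$. This proves the second assertion. ∎

### C.4 Proof of Theorem 4.1

Starting from $p_{\sigma_{\max}}$ instead of the Gaussian law changes the output by at most the initialization term. We therefore assume that start.

In cycle $t$, write $\sigma=\sigma_{\max}e^{-th}$. Let $\Phi_t$ be the exact flow from $\sigma$ to $\sigma e^{-2h}$, and put

$$\Delta_t=y_{k+1}^k-\Phi_t(x),\qquad \eta_t^2=\sigma^2(e^{-2h}-e^{-4h}).$$

Given the current state $x$, draw the directions $\zeta_m$. Also draw an auxiliary $Z$ from its conditional law given $X+\sigma Z=x$. These variables determine $\Delta_t$ and the event $\mathcal A_t$ of Lemma C.2.

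Consider three laws on paths, including the auxiliary variables, defined by the updates

$$\begin{aligned}P&:\quad x\leftarrow\Phi_t(x)+\eta_t\xi,\\ Q&:\quad x\leftarrow\Phi_t(x)+\Delta_t\mathbf 1_{\mathcal A_t}+\eta_t\xi,\\ \hat P&:\quad x\leftarrow\Phi_t(x)+\Delta_t+\eta_t\xi.\end{aligned}$$

The law $\hat P$ is that of RECS. Under $P$, each cycle starts from $p_\sigma$, and the output has law $p_{\sigma_{\min}}$. Thus Lemma C.2 applies under $P$.

The measures $Q$ and $\hat P$ agree on $\bigcap_t\mathcal A_t$. Hence

$$\mathrm{TV}(P,\hat P)\le\mathrm{TV}(P,Q)+\sum_tP(\mathcal A_t^c)\le\sqrt{\tfrac12\mathrm{KL}(P\|Q)}+Cne^{-k/5}+\frac{32\mathcal L}k.$$

We have $\sigma^2\ell^2/(2\eta_t^2)=(e^{2h}-1)/2$. The chain rule and Lemma C.2 give

$$\mathrm{KL}(P\|Q)=\sum_t\frac{\mathbb E_P[|\Delta_t|^2;\mathcal A_t]}{2\eta_t^2}\le\frac{e^{2h}-1}2\sum_t\Big[\Big(1+\frac Ck\Big)\varepsilon_t+CM2^{-k}\Big]^2.$$

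Since $(e^{2h}-1)/2\le h(1+C/k)$, Minkowski's inequality yields

$$\sqrt{\mathrm{KL}(P\|Q)}\le(1+C/k)\sqrt{\mathcal L}+C\sqrt{\Lambda kD}\,2^{-k}.$$

If $\mathcal L\ge2$, the theorem is trivial. Otherwise $\mathcal L\le2\sqrt{\mathcal L/2}$, so the term $32\mathcal L/k$ is absorbed into the factor $1+C/k$. Finally,

$$ne^{-k/5}+\sqrt{\Lambda kD}\,2^{-k}\le C(1+\Lambda)\,d\,e^{-k/6}.$$

Each of the $n$ cycles has $k$ rounds of $k(k+1)$ evaluations, which gives the stated count. ∎
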